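# The Price of Impartial Trimming: Exact Minimax Rates for Assessing Similarity

Claude

*Autonomous unpublished manuscript*

**Summary.** The impartially trimmed Wasserstein distance compares two laws on the line after discarding the fraction $\alpha$ of quantile levels at which they differ most. For fixed $\alpha$ and absolute loss capped at one, we determine up to constants the minimax risk for estimating its square over every class defined by a tail bound. The same quantity is the separation rate of the associated similarity test. Under a bound on the $p$-th moment the risk has order $n^{-1/2}$ for $p>2$, $n^{-p/(p+2)}$ for $p<2$, and $\sqrt{\log n/(n\log\log n)}$ for $p=2$. The empirical distance is rate optimal except at $p=2$. There are also tail classes on which it misses the rate $n^{-1/2}$ while another estimator attains it. As a by-product we obtain the minimax rate for the untrimmed $L_1$-Wasserstein distance under a second moment bound.

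*Keywords:* Impartial trimming, similarity, Wasserstein distance, minimax lower bounds, heavy tails, generalized jackknife.

## 1. Introduction.

A claim that two populations are similar needs an error bound that holds for all the populations the experimenter is prepared to consider. Trimming is expected to make this collection large, since it limits the influence of extreme values. This paper measures how large it can be when the trimming zone is not fixed in advance.

Let $F$ and $G$ be distribution functions on $\mathbb R$, let $D=F^{-1}-G^{-1}$, and let $\ell$ be Lebesgue measure. Munk and Czado (1998) assessed similarity by integrating $D^2$ over a fixed central interval. Álvarez-Esteban, del Barrio, Cuesta-Albertos and Matrán (2008) let the distributions choose the region. For $\alpha\in(0,1)$ their squared distance is

$$\tau_\alpha(F,G)=\frac1{1-\alpha}\min_{\ell(A)=1-\alpha}\int_A D^2(t)\,dt. \tag{1}$$

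They tested similarity with the empirical version of (1). They proved it asymptotically normal, at rate $n^{-1/2}$, under moments of order greater than four and some regularity conditions. Since (1) is finite for all laws and ignores the largest discrepancies, one might expect that a better proof, or a better estimator, would give this rate with no tail assumption.

We show that the limit of such improvements, in the uniform sense, is the second moment. Under a bound on the $p$-th moment the worst-case errors have the following orders.

| | best estimator | empirical distance |
|---|---|---|
| $p>2$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $p=2$ | $\sqrt{\log n/(n\log\log n)}$ | $\sqrt{\log n/n}$ |
| $0<p<2$ | $n^{-p/(p+2)}$ | $n^{-p/(p+2)}$ |

Our main theorem gives both columns for an arbitrary tail bound. The obstruction is caused by impartiality itself. When $G$ is close to a translate of $F$, a piece of the tail is kept or discarded according to the sign of a very small displacement. Each dyadic piece thus adds a kink to the functional, and no estimator can resolve all these kinks.

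We know of no earlier minimax result for (1). Manole et al. (2022) treated fixed symmetric trimming. For the untrimmed $L_1$-Wasserstein distance $\mathcal W_1$, del Barrio et al. (1999) identified the role of the condition $\int\sqrt{F(1-F)}<\infty$ for the empirical measure. The closest work is Tran (2026), on untrimmed sliced costs of order $p$ under $r$ moments. It gives the minimax rates for $r>p$, $r\ne2p$. At $r=2p$ it places the risk between $(\log n)^{1/4}/\sqrt n$ and $\sqrt{\log n/n}$, and leaves the exact rate open. Our methods close this gap for $p=1$.

Our lower bound uses the moment matching method of Lepski et al. (1999) and Cai and Low (2011). The latter found a factor $(\log N)^{-1/2}$ in the estimation of the $\ell_1$ norm of $N$ unrestricted normal means, and this is the source of our iterated logarithm. Liang (2019) and Niles-Weed and Rigollet (2022) used related methods for transport in higher dimensions. Our estimator is built on the generalized jackknife (Schucany et al. (1971); see Jiao and Han (2020) for nonsmooth functions), with an order that varies along the tail.

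Section 2 states the results and Section 3 gives examples. The proofs of the theorems are in the Appendix.

## 2. Minimax rates for impartial trimming.

We first reduce (1) to a family of $L_1$ distances. Put

$$\Phi(\lambda)=\int_0^1\min(D^2(t),\lambda)\,dt-\alpha\lambda,\qquad \lambda\ge0.$$

Part (a) below is the formula of Rockafellar and Uryasev (2000) for a tail mean.

PROPOSITION 2.1.

*(a) $\Phi$ is continuous and concave, and $(1-\alpha)\tau_\alpha(F,G)=\max\Phi$. The maximum is attained at every $\lambda$ such that $\ell(D^2>\lambda)\le\alpha\le\ell(D^2\ge\lambda)$.*

*(b) If $F$ and $G$ have finite means and $W(s)=\int|F(x)-G(x-s)|\,dx$, then for $c\geq0$*

$$\Phi(c^2)=\int_{-c}^cW(s)\,ds-c\,(W(c)+W(-c))+(1-\alpha)c^2. \tag{2}$$

PROOF. If $\ell(A)=1-\alpha$, then $\int\min(D^2,\lambda)\le\int_AD^2+\alpha\lambda$. Equality holds when $\{D^2<\lambda\}\subset A\subset\{D^2\le\lambda\}$, which gives (a). For (b), note that $W(s)=\int_0^1|D-s|$ and integrate the identity

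$$\min(D^2,c^2)=\int_{-c}^c|D-s|\,ds-c\,(|D-c|+|D+c|)+c^2.\qquad\square$$

We observe independent samples $X_1,\dots,X_n$ from $F$ and $Y_1,\dots,Y_m$ from $G$, with $n\le m\le\infty$. The value $m=\infty$ means that $G$ is known, and then $G_m=G$. The empirical squared distance is $T=\tau_\alpha(F_n,G_m)$. For a class $\mathcal F$ of laws we write

$$\mathcal R(\hat\tau,\mathcal F)=\sup_{F,G\in\mathcal F}E\min\big(|\hat\tau-\tau_\alpha(F,G)|,1\big),\qquad \mathcal R^*(\mathcal F)=\inf_{\hat\tau}\mathcal R(\hat\tau,\mathcal F).$$

The loss is capped only because $T$ need not be integrable.

DEFINITION 2.2. *A tail bound is a nonincreasing sequence $\omega=(\omega_j)_{j\ge0}$ with $\omega_0=1$ and $\omega_j\to0$. The class $\mathcal F(\omega)$ consists of the laws with $P(|X|>2^j)\le\omega_j$ for all $j$. For sample size $n$ we set*

$$N=\max\{j:4^j\le n\omega_j\},\qquad a_j=2^j\sqrt{\omega_j}\quad(0\le j\le N).$$

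*With $a_1^*\ge\dots\ge a^*_{N+1}$ the decreasing rearrangement of $a$, we put*

$$\|a\|_1=\sum_{j}a_j,\qquad \|a\|_*=\sum_{r}\frac{a_r^*}{\sqrt{\log(r+1)}}.$$

THEOREM 2.3. *Let $\alpha\in(0,1)$. For every tail bound $\omega$ and all $1\le n\le m\le\infty$,*

$$\mathcal R^*(\mathcal F(\omega))\asymp\frac{\|a\|_*}{\sqrt n},\qquad \mathcal R(T,\mathcal F(\omega))\asymp\frac{\|a\|_1}{\sqrt n}.$$

*The constants in the lower bounds depend only on $\alpha$. Those in the upper bounds depend only on $\alpha$ and on an index $j_0$ with $\omega_{j_0}\le\alpha/4$.*

Call a pair $(F,G)$ *regular* if it satisfies the following conditions:

- both laws have bounded support;
- both have $C^1$ densities that are positive on $\{0<F<1\}$ and $\{0<G<1\}$, respectively;
- $F(1-F)|f'|/f^2$ and $G(1-G)|g'|/g^2$ are bounded on those sets;
- the law of $|D|$ under $\ell$ has no atoms.

Such pairs meet the assumptions of the one-sample and two-sample central limit theorems of Álvarez-Esteban et al. (2008).

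THEOREM 2.4. *Fix $\Delta_0\in(0,1]$ and $\gamma\in(0,1)$. For $F,G\in\mathcal F(\omega)$ and $\delta>0$, consider testing*

$$H_0:\tau_\alpha(F,G)\ge\Delta_0^2\qquad\text{against}\qquad H_a:\tau_\alpha(F,G)\le\Delta_0^2-\delta.$$

*There are positive constants $c=c(\alpha,\Delta_0,\gamma)$ and $C=C(\alpha,j_0,\gamma)$ with the following properties.*

*(a) If $\delta\le c\|a\|_*/\sqrt n$, the two maximal error probabilities of any test add up to at least $1-\gamma$. This holds even if $G$ is known and only regular pairs are allowed.*

*(b) If $\delta\ge C\|a\|_*/\sqrt n$, there is a test for which they add up to at most $\gamma$.*

The pairs used in (a), and the bounds in their regularity conditions, depend on $n$. Hence there is no conflict with a limit theorem for a fixed pair.

THEOREM 2.5. *Fix $\alpha\in(0,1)$ and $p,M>0$, and let $\mathcal M_p=\{F:\int|x|^p\,dF\le M\}$. As $n\to\infty$, uniformly in $m\ge n$, the risks $\mathcal R^*(\mathcal M_p)$ and $\mathcal R(T,\mathcal M_p)$ have the orders in the table of Section 1. The lower bounds on $\mathcal R^*$ hold already for regular pairs with $G$ known.*

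COROLLARY 2.6. *Over $\mathcal M_2$, the minimax absolute error for estimating $\mathcal W_1(F,G)=\int|F-G|$ has order $\sqrt{\log n/(n\log\log n)}$. The same holds for the sliced $\mathcal W_1$ distance in any fixed dimension, over the laws for which the spherical average of $(E\langle X,e\rangle^2)^{1/2}$ is at most a given positive constant.*

REMARK 2.7. The estimator that attains these rates is tuned to the class, and its constants are large. We use it to prove that the lower bounds are exact and do not propose it for practical use.

## 3. Examples.

### 3.1. The boundary for the rate $n^{-1/2}$

Fix $\omega$. By Theorem 2.3, $T$ has uniform rate $n^{-1/2}$ if and only if $\sum_j2^j\sqrt{\omega_j}<\infty$. This is the dyadic form of the condition $\int\sqrt{F(1-F)}<\infty$. Some estimator has this rate if and only if $\|a\|_*$ stays bounded as $n\to\infty$, which is strictly weaker. For instance, take

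$$\omega_j=4^{-j}(j+1)^{-2}(\log(j+e))^{-2u},\qquad u\ge0.$$

Second moments are uniformly bounded on each of these classes, and there are three cases.

- For $u>1$, $T$ attains the rate $n^{-1/2}$.
- For $1/2<u\le1$, $T$ misses it and another estimator attains it.
- For $u\le1/2$, no estimator attains it.

### 3.2. Comparison with symmetric trimming

The functional $\int_{\alpha/2}^{1-\alpha/2}D^2$ can be estimated at rate $n^{-1/2}$ on every $\mathcal F(\omega)$. Indeed, it is unchanged when both laws are winsorized at $\pm2^{j_0}$, and on the winsorized laws it is Lipschitz for $\mathcal W_1$. Thus any growth of $\|a\|_*$ is a cost of choosing the trimming zone impartially.

Under a bound on the first moment, for example, symmetric trimming has rate $n^{-1/2}$ and impartial trimming has rate $n^{-1/3}$. The cost can also be total. Taking $\omega_j=1$ for $j\le\log_4n$ and $\omega_j=0$ afterwards gives $a_N\ge\sqrt n/2$. Hence $\tau_\alpha$ has no uniformly consistent estimator over the laws with bounded support, even when $G$ is known.

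## Appendix.

The letters $c$ and $C$ denote positive constants with the dependence allowed in the statement being proved. Put $\sigma_j=2^j/\sqrt{n\omega_j}$. The definition of $N$ gives

$$\sigma_j\le2^{j-N},\qquad \omega_j\sigma_j=\frac{a_j}{\sqrt n}\quad(j\le N),\qquad \omega_{N+1}\le\frac{2a_N}{\sqrt n}. \tag{3}$$

For the last inequality, write $\omega_{N+1}\le\sqrt{\omega_N}\sqrt{\omega_{N+1}}$ and use $n\omega_{N+1}<4^{N+1}$.

The functional $\|\cdot\|_*$, applied to absolute values, is a monotone, permutation invariant norm. For every finite nonnegative sequence $b$,

$$b_r^*\le\|b\|_*\,r^{-1}\sqrt{\log(r+1)}. \tag{4}$$

For the lower bounds we use the set

$$\mathcal J=\{j<N:\omega_{j+1}\le\omega_j/2\}\cup\{N\}.$$

It satisfies $\sum_{i\in\mathcal J,\,i\ge j}\omega_i\le2\omega_j$. Let $b_j=a_j$ for $j\in\mathcal J$ and $b_j=0$ otherwise. If $j\le N$ is not in $\mathcal J$, then $a_j\le2^{-1/2}a_{j+1}$. Hence $a_j\le\sum_{i\ge0}2^{-i/2}b_{j+i}$, and so

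$$\|a\|_*\le4\|b\|_*,\qquad \|a\|_1\le4\|b\|_1. \tag{5}$$

Finally, set $\beta=\min(\alpha,1-\alpha)/8$ and $p_j=\beta\omega_j$.

PROOF (of Theorem 2.4(a)). We will choose a small constant $\eta$, and after it a small constant $\varepsilon\le\Delta_0\sqrt\beta/2$.

*Step 1: the distributions.* Fix a $C^\infty$ density $\varphi$ with compact support in $(1,2)$ such that $\varphi\ge1$ on a nondegenerate closed interval $B$. Fix a nonzero $C^\infty$ function $\psi\ge0$ supported in $B$ with $|\psi'|\le1$, so that $\psi\le1$. Let $g_N$ be the Beta$(3,3)$ density rescaled to $(0,2^{N+1})$. Define $F_0$ by the density

$$f_0(x)=p_-\,\varphi(x+1)+\sum_{j\in\mathcal J}p_j2^{-j}\varphi(2^{-j}x)+p_Ng_N(x),$$

where $p_->0$ makes the total mass one. Then $1-F_0(2^j)\le3\beta\omega_j$ for all $j\geq 0$, and $f_0\ge p_j2^{-j}$ on $B_j=2^jB$ for $j\in\mathcal J$.

For $\theta\in\mathbb R^{\mathcal J}$ with $|\theta_j|\sigma_j\le\varepsilon$ for all $j$, put

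$$F_\theta(x)=F_0(x)+\sum_{j\in\mathcal J}\theta_j\sqrt{p_j/n}\;\psi(2^{-j}x).$$

On $B_j$ the relative change of the density is at most $|\theta_j|/\sqrt{np_j}\le\varepsilon/\sqrt\beta\le1/2$. Hence $F_\theta$ is a distribution function. It agrees with $F_0$ at the points $2^j$, so it belongs to $\mathcal F(\omega)$.

The displacement $e_\theta=F_0^{-1}-F_\theta^{-1}$ vanishes outside $\bigcup_jF_0(B_j)$, a set of measure at most $3\beta$. On $F_0(B_j)$ both quantiles lie in $B_j$, and $\theta_je_\theta\ge0$. The lower bound on $f_0$ gives there

$$|e_\theta|\le\frac{|\theta_j|\sqrt{p_j/n}}{p_j2^{-j}}=\frac{|\theta_j|\sigma_j}{\sqrt\beta}\le\frac{\Delta_0}2.$$

The area between the graphs of $F_\theta$ and $F_0$ over $B_j$ is $\kappa|\theta_j|a_j/\sqrt n$, where $\kappa=\sqrt\beta\int\psi$. Therefore

$$\sqrt n\int_0^1e_\theta^+=\kappa\Lambda(\theta),\qquad \Lambda(\theta):=\sum_j\theta_j^+a_j,$$

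$$V(\theta):=\sqrt n\int_0^1(e_\theta^+)^2\le\sum_j\theta_j^2\sigma_ja_j. \tag{6}$$

Let $d\in[\Delta_0,2\Delta_0]$ and $G=F_0(\cdot+d)$. Since $d\le2$, we have $G\in\mathcal F(\omega)$. For the pair $(F_\theta,G)$ the function $D=d-e_\theta$ is positive, and it equals $d$ outside a set of measure at most $3\beta$. Proposition 2.1(a) applies with $\lambda=d^2$ and gives

$$(1-\alpha)\tau_\alpha(F_\theta,G)=(1-\alpha)d^2-\frac{2d\kappa\Lambda(\theta)-V(\theta)}{\sqrt n}. \tag{7}$$

*Step 2: two priors.* Let $S=\|b\|_*$. Rank the $a_j$, $j\in\mathcal J$, in decreasing order, and let $r_j$ be the rank of $a_j$. Put $K_j=\lceil\log(r_j+1)\rceil$, so that $K_j\le2\log(r_j+1)$.

*Case A: $b_1^*>\eta S$.* Let $\Pi_0$ be the point mass at $0$. Let $\Pi_1$ be the point mass at the vector with $\varepsilon$ in the coordinate of rank one and zeros elsewhere.

*Case B: $b_1^*\le\eta S$.* Let $\mathcal J'=\{j\in\mathcal J:\sigma_jK_j^2\le1\}$. For $j\in\mathcal J\setminus\mathcal J'$, (3) gives $K_j^{-1/2}\le2^{(j-N)/4}$. Hence, for small $\eta$,

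$$\sum_{j\in\mathcal J'}a_jK_j^{-1/2}\ge S/\sqrt2-7b_1^*\ge S/2.$$

We use the following fact. There is an absolute constant $c_0>0$ such that, for every $K\ge1$, there are probabilities $\nu_{0,K}$ and $\nu_{1,K}$ on $[-1,1]$ with the same first $K$ moments and

$$\int x^+\,d\nu_{1,K}-\int x^+\,d\nu_{0,K}\ge c_0/K.$$

This is Lemma 1 of Cai and Low (2011), together with Bernstein's theorem that the best uniform approximation of $|x|$ by polynomials of degree $K$ has error of order $1/K$. By Carathéodory's theorem the two measures can be taken finitely supported.

Under $\Pi_i$ let the $\theta_j$, $j\in\mathcal J'$, be independent, with $\theta_j/(\varepsilon\sqrt{K_j})$ distributed as $\nu_{i,K_j}$. Set the other coordinates to zero. The mean of $\Lambda$ under $\Pi_1$ exceeds its mean under $\Pi_0$ by at least $c_0\varepsilon S/2$. By (4), its variance under either prior is at most

$$\varepsilon^2\sum_{j\in\mathcal J}a_j^2K_j\le2\varepsilon^2\sqrt{\eta S}\sum_r(b_r^*)^{3/2}\log(r+1)\le C\varepsilon^2\sqrt\eta\,S^2.$$

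We now fix $\eta=\eta(\gamma)$ so small that, by Chebyshev's inequality, $\Lambda$ is within $c_0\varepsilon S/8$ of its mean with probability at least $1-\gamma/4$.

In both cases let $L$ be the average of the two prior means of $\Lambda$. With $c_1=\min(\eta/2,c_0/8)$, which does not depend on $\varepsilon$, we have

$$\Pi_0(\Lambda\le L-c_1\varepsilon S)\ge1-\gamma/4,\qquad \Pi_1(\Lambda\ge L+c_1\varepsilon S)\ge1-\gamma/4. \tag{8}$$

On the supports of the priors, $|\theta_j|\sigma_j\le\varepsilon$ as required, and (6) gives $V\le\varepsilon^2S$. Moreover, by (3), $0\le L\le\varepsilon\sqrt n\sum_{j\in\mathcal J}\omega_j\le2\varepsilon\sqrt n$.

Let $d$ be the positive root of $(1-\alpha)(d^2-\Delta_0^2)=2d\kappa L/\sqrt n$. For small $\varepsilon$ it lies in $[\Delta_0,2\Delta_0]$, and (7) becomes

$$(1-\alpha)\sqrt n\,\big(\tau_\alpha(F_\theta,G)-\Delta_0^2\big)=2d\kappa\,(L-\Lambda(\theta))+V(\theta).$$

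Take $\varepsilon\le\Delta_0\kappa c_1$. The right side is then at least $\Delta_0\kappa c_1\varepsilon S$ on the first event in (8), and at most $-\Delta_0\kappa c_1\varepsilon S$ on the second.

*Step 3: the mixtures are close.* The probabilities $\pi_j=\int_{B_j}f_0$ of the cells $B_j$ do not change with $\theta$, nor does the law outside the cells. Condition on which observations fall in which cell. Under either prior the groups of observations in different cells are then independent. So the total variation distance between the two mixtures is at most the sum of the expected distances for the individual cells.

Let $P_j$ be $F_0$ conditioned on $B_j$. An observation in $B_j$ has density $1+\theta_ju_j$ with respect to $P_j$, where $\int u_j\,dP_j=0$. The number $v_j=\int u_j^2\,dP_j$ satisfies

$$n\pi_jv_j=\int_{B_j}\frac{p_j4^{-j}\psi'(2^{-j}x)^2}{f_0(x)}\,dx\le1.$$

Suppose that the cell contains $n_j$ observations, and expand $\prod_i(1+\theta_ju_j(x_i))$. The products over distinct subsets are orthogonal. Hence the squared $L_2(P_j^{n_j})$ distance between the two mixture densities is

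$$\sum_{l\ge1}\binom{n_j}{l}\big(E_{\Pi_1}\theta_j^l-E_{\Pi_0}\theta_j^l\big)^2v_j^l.$$

Total variation is at most half the $L_2$ distance, and $E\binom{n_j}l\le(n\pi_j)^l/l!$. In Case B, for small $\varepsilon$, the cell therefore contributes at most

$$\Big(\sum_{l>K_j}\frac{(\varepsilon^2K_j)^l}{l!}\Big)^{1/2}\le\Big(\sum_{l>K_j}(e\varepsilon^2)^l\Big)^{1/2}\le(2\varepsilon)^{K_j+1}\le\frac{2\varepsilon}{(r_j+1)^2}.$$

The sum over $j$ is at most $2\varepsilon$. In Case A only one cell contributes, by at most $(e^{\varepsilon^2}-1)^{1/2}\le2\varepsilon$.

Take $\varepsilon\le\gamma/4$. The law $G$ is the same under both priors. Hence, if $\delta\le cS/\sqrt n$, the maximal error probabilities of any test add up to at least $1-2\varepsilon-\gamma/2\ge1-\gamma$. By (5), this is the required bound.

*Step 4: regularity.* The density of $F_\theta$ is $C^1$, is positive on $(0,2^{N+1})$, and is a multiple of $g_N$ near the endpoints. It therefore satisfies the conditions on densities.

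Replace $G$ by the law of $(1-\zeta)X-d$, where $X\sim F_0$ and $\zeta>0$ is small. This law satisfies the same conditions and lies in $\mathcal F(\omega)$. Now $D=d-e_\theta+\zeta F_0^{-1}>0$. Since $F_0^{-1}$ is injective, level sets of $D$ for two different values of $\zeta$ share at most one point. So, for each $\theta$, only countably many $\zeta$ give a level set of positive measure.

The priors are finitely supported and $\tau_\alpha$ is continuous in $\zeta$. We can thus choose $\zeta$ so that all the pairs are regular and at least half of each margin in Step 2 is retained. □

PROOF (of Theorem 2.3 and Theorem 2.4(b)). *Lower bound for $\mathcal R^*$.* Apply Theorem 2.4(a) with $\Delta_0=1$, $\gamma=1/2$ and $\delta=c\|a\|_*/\sqrt n$. The alternative is nonempty, so $\delta\le1$. Given $\hat\tau$, the test that rejects when $\hat\tau<1-\delta/2$ has both error probabilities at most $2\mathcal R(\hat\tau,\mathcal F(\omega))/\delta$. Hence $\mathcal R^*\ge\delta/8$.

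*Lower bound for $T$.* Let $F$ spread mass $p_j$ uniformly on $(2^j,2^{j+1})$ for each $j\in\mathcal J$, with the remaining mass at $0$. Let $G=F(\cdot+1)$. Both laws lie in $\mathcal F(\omega)$, and $\tau_\alpha(F,G)=1$. Write $\hat D=F_n^{-1}-G_m^{-1}$.

With probability at least $1-C/n$ the atom carries at least the fraction $1-4\beta$ of each sample. On this event $\hat D=1$ on $(0,1-4\beta)$, and Proposition 2.1(a) gives

$$(1-\alpha)(1-T)=\int_0^1(1-\hat D^2)^+.$$

Let $t$ be in the middle third of the interval $F((2^j,2^{j+1}))$. Then $t(1-t)\asymp p_j$, and $F^{-1}$ is affine with slope $2^j/p_j$ within distance $p_j/3$ of $t$. The uniform sample quantile of level $t$, centered at $t$ and divided by $\sqrt{t(1-t)/n}$, converges to the standard normal law uniformly as $nt(1-t)\to\infty$. This follows from the Berry–Esseen theorem for the binomial law.

Hence there is $n_0=n_0(\alpha)$ such that, when $n\omega_j\ge n_0$, each of the independent events

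$$F_n^{-1}(t)-F^{-1}(t)\in[-\tfrac34\sigma_j,-\tfrac12\sigma_j],\qquad |G_m^{-1}(t)-G^{-1}(t)|\le\tfrac14\sigma_j$$

has probability at least $c$. As $\sigma_j\le1$, on their intersection $1-\hat D^2(t)\ge\sigma_j/4$. Integration over $t$ gives a contribution of at least $cp_j\sigma_j=c\beta a_j/\sqrt n$.

The indices with $n\omega_j<n_0$ satisfy $a_j\le2^j<\sqrt{n_0}$, so their $a_j$ have a bounded sum. By (5),

$$\sqrt n\,\mathcal R(T,\mathcal F(\omega))\ge c\|a\|_1-C.$$

Since $a_0=1$, the lower bound for $\mathcal R^*$ also gives $\sqrt n\,\mathcal R(T,\mathcal F(\omega))\ge c$. The two inequalities together prove the claim.

*Upper bound for $T$.* Put $c_*=2^{j_0+1}$. Then $\ell(|D|>c_*)\le\alpha$, so $\Phi$ attains its maximum in $[0,c_*^2]$. With probability at least $1-C/n$ the same is true of its empirical version.

Winsorizing both laws at $\pm R$ changes $\Phi$ on $[0,c_*^2]$ by at most

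$$c_*^2\,\big(P(|X|>R)+P(|Y|>R)\big). \tag{9}$$

Take $R=2^{N+1}$. By (3), the quantity (9) and the expectation of its empirical version are at most $4c_*^2a_N/\sqrt n$.

For $\lambda\le c_*^2$ the function $x\mapsto\min(x^2,\lambda)$ is $2c_*$-Lipschitz. So, after winsorizing, the uniform distance on $[0,c_*^2]$ between $\Phi$ and its empirical version is at most

$$2c_*\int_{-R}^R\big(|F_n-F|+|G_m-G|\big).$$

Since $E|F_n(x)-F(x)|\le\sqrt{F(x)(1-F(x))/n}$, and likewise for $G$, its expectation is at most $C\|a\|_1/\sqrt n$.

*Upper bound for $\mathcal R^*$.* We bound the uncapped error $E|\hat\tau-\tau_\alpha|$, using only $n$ observations from $G$. If $G$ is known, we simulate them and average the estimator over the simulation. Winsorize the data at $\pm R$. At the cost (9), we may assume that $F$ and $G$ are supported in $[-R,R]$.

Define weights $w_{k,i}$ and subsample sizes $n_{k,i}$ by

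$$q_k(y):=P(\mathrm{Bin}(2k,y)\ge k)=\sum_{i=k}^{2k}w_{k,i}\,y^i,\qquad n_{k,i}=\lceil nk/i\rceil\in[n/2,n].$$

Then $\sum_iw_{k,i}=1$ and $\sum_i|w_{k,i}|\le\sum_l\binom{2k}l2^{2k-l}=9^k$.

Let $k(\cdot)$ be a step function on $I=[-R-c_*,R+c_*]$ with positive integer values. Write $F_r$ and $G_r$ for the empirical distribution functions of the first $r$ observations. For $|s|\le c_*$ put

$$\hat W(s)=\int_I\;\sum_{i=k(x)}^{2k(x)}w_{k(x),i}\,\big|F_{n_{k(x),i}}(x)-G_{n_{k(x),i}}(x-s)\big|\,dx.$$

Set $\Gamma(z)=\int_0^z9^{k(x)}dx$ and $v_s(x)=F(x)(1-F(x))+G(x-s)(1-G(x-s))$. We claim that

$$\|\hat W(s)-W(s)\|_2\le2\int_I\sqrt{\frac{v_s(x)}{n\,k(x)}}\,dx+\frac6n\int_I9^{k(x)}dx+\frac2{\sqrt n}\big(\|\Gamma(X)\|_2+\|\Gamma(Y+s)\|_2\big). \tag{10}$$

The first two terms bound the bias, by Lemma A.1 below applied to $\xi_i=1\{X_i\le x\}-1\{Y_i\le x-s\}$. For the third, replacing $X_i$ by $X_i'$ changes $\hat W(s)$ by at most $(2/n)|\Gamma(X_i)-\Gamma(X_i')|$, and the same holds for $Y_i+s$. The Efron–Stein inequality then bounds the standard deviation by the third term.

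Define $\hat\Phi$ on $[0,c_*^2]$ by substituting $\hat W$ for $W$ in (2). It is continuous, and by Minkowski's inequality

$$\|\hat\Phi(\lambda)-\Phi(\lambda)\|_2\le4c_*\sup_{|s|\le c_*}\|\hat W(s)-W(s)\|_2.$$

Let $\hat\tau=\mathsf M(\hat\Phi)/(1-\alpha)$, with $\mathsf M$ the map of Lemma A.2 below. Then $E|\hat\tau-\tau_\alpha|$ is at most a constant times the sum of (9) and the supremum over $s$ of the right side of (10). This holds for any choice of $R$ and $k(\cdot)$.

We now make the choice. Keep $R=2^{N+1}$ and put $\rho=1+c_*$. Divide $I$ into

$$A_0=\{x\in I:|x|\le2\rho\},\qquad A_j=\{x\in I:\rho2^j<|x|\le\rho2^{j+1}\}\quad(1\le j\le N).$$

Let $r_j$ now be the rank of $a_j$ in decreasing order among all of $a_0,\dots,a_N$. On $A_j$ set

$$k(x)=1+\lfloor\tfrac14\log_9r_j\rfloor.$$

Thus $k(x)\ge c\log(r_j+1)$ and $9^{k(x)}\le9r_j^{1/4}$. Write $S=\|a\|_*$. By (4), $a_j\le CSr_j^{-7/8}$.

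For $Z=X$ or $Z=Y+s$ we have $P(|Z|>\rho2^j)\le\omega_j$. Hence $v_s\le2\omega_j$ on $A_j$, and the first term of (10) is at most $CS/\sqrt n$.

For $j\le N$ we have $2^j\le\sqrt{n\omega_j}=\sqrt n\,2^{-j}a_j$. So the second term is at most

$$Cn^{-1/2}\sum_j2^{-j}a_jr_j^{1/4}\le CS/\sqrt n.$$

For the third term, $|\Gamma(Z)|\le C\sum_jr_j^{1/4}2^j1_{E_j}$, where $E_0$ is the sure event and $E_j=\{|Z|>\rho2^j\}$ for $j\ge1$. Using $\omega_j\le\omega_i^{1/4}\omega_j^{3/4}$ for $i\le j$, we get

$$E\Gamma(Z)^2\le C\sum_{i\le j}(r_ir_j)^{1/4}2^{i+j}\omega_j\le C\sum_{i\le j}2^{(i-j)/2}\big(r_i^{1/4}a_i^{1/2}\big)\big(r_j^{1/4}a_j^{3/2}\big)\le CS^2\sum_{r\ge1}r^{-17/16}.$$

Therefore $E|\hat\tau-\tau_\alpha|\le CS/\sqrt n$. Theorem 2.4(b) follows from Markov's inequality, on rejecting when $\hat\tau<\Delta_0^2-\delta/2$. □

LEMMA A.1. *Let $\xi_1,\dots,\xi_n$ be i.i.d. with values in $[-1,1]$, mean $\mu$ and variance $v$. Let $\bar\xi_r$ be the average of the first $r$ of them. For every $k\ge1$,*

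$$\Big|\sum_{i=k}^{2k}w_{k,i}\,E|\bar\xi_{n_{k,i}}|-|\mu|\Big|\le2\sqrt{\frac v{nk}}+\frac{6\cdot9^k}n.$$

PROOF. We may assume $v>0$. Let $Z$ be standard normal. By the mean central limit theorem (Goldstein (2010)), the $\mathcal W_1$ distance between the laws of $\sqrt{r/v}\,(\bar\xi_r-\mu)$ and $Z$ is at most $E|\xi_1-\mu|^3/(v^{3/2}\sqrt r)$. Since $E|\xi_1-\mu|^3\le2v$, the expectations $E|\bar\xi_r|$ and $E|\mu+\sqrt{v/r}\,Z|$ differ by at most $2/r$. Allowing for the rounding in $n_{k,i}$, we obtain

$$\Big|E|\bar\xi_{n_{k,i}}|-E\big|\mu+\sqrt{vi/(nk)}\,Z\big|\Big|\le6/n.$$

The identity $|x|=\frac2\pi\int_0^\infty(1-\cos xz)z^{-2}dz$ gives

$$\sum_iw_{k,i}\,E\big|\mu+\sqrt{vi/(nk)}\,Z\big|-|\mu|=\frac2\pi\int_0^\infty\cos(\mu z)\,\frac{1-q_k(e^{-vz^2/(2nk)})}{z^2}\,dz.$$

By Markov's inequality, $0\le1-q_k(y)\le\min(1,2(1-y))$ on $[0,1]$. The absolute value of the last expression is therefore at most

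$$\frac2\pi\int_0^\infty\min\Big(z^{-2},\frac v{nk}\Big)dz=\frac4\pi\sqrt{\frac v{nk}}.\qquad\square$$

The next lemma passes from pointwise errors to the maximum over $\lambda$ with no logarithmic loss. Cai et al. (2024) studied the corresponding problem in white noise. Here the errors may be biased and arbitrarily dependent.

LEMMA A.2. *For every nondegenerate compact interval there is a functional $\mathsf M$ on its continuous functions, Lipschitz for the uniform norm, with the following property. If $\Phi$ is continuous and concave, and $\hat\Phi$ is a random continuous function with $\|\hat\Phi(\lambda)-\Phi(\lambda)\|_2\le\epsilon$ for all $\lambda$, then*

$$E|\mathsf M(\hat\Phi)-\max\Phi|\le C\epsilon,$$

*where $C$ is an absolute constant.*

PROOF. Call $\Psi$ a candidate if it is continuous and concave and its set of maximizers $J(\Psi)$ has positive length. Write $g_\Psi=\max\Psi-\Psi$, and let $\mathrm{av}_I$ denote the average over an interval $I$. Define

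$$U(\Psi)=\sup_{I\supset J(\Psi)}\mathrm{av}_I\big(|\hat\Phi-\Psi|-g_\Psi/4\big),\qquad \mathsf M(\hat\Phi)=\sup_\Psi\big(\max\Psi-6U(\Psi)\big).$$

We first show that any two candidates satisfy

$$|\max\Psi_1-\max\Psi_2|\le6\,(U(\Psi_1)+U(\Psi_2)). \tag{11}$$

Let $I$ be the smallest interval containing $J(\Psi_1)\cup J(\Psi_2)$. Put $A=\mathrm{av}_I(g_{\Psi_1}+g_{\Psi_2})$ and $U=U(\Psi_1)+U(\Psi_2)$. Then $\mathrm{av}_I|\Psi_1-\Psi_2|\le U+A/4$.

On the other hand, $\mathrm{av}_I|\Psi_1-\Psi_2|\ge A/2$. To see this, let $g\ge0$ be convex on $[0,1]$ with $g(0)=0$. From $g(t/2)\le g(t)/2$ we get $\int\chi g\ge\frac12\int g$, where $\chi$ equals $-1$ on the left half and $1$ on the right half. There are two cases.

- If the two sets of maximizers contain opposite endpoints of $I$, integrate $\Psi_1-\Psi_2$ against the version of $\chi$ on $I$, and apply this inequality to $g_{\Psi_1}$ and to $g_{\Psi_2}$.
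- Otherwise one of the sets is all of $I$. Split $I$ at a point of the other set, and argue in the same way on each piece.

It follows that $A\le4U$. Hence $|\max\Psi_1-\max\Psi_2|\le\mathrm{av}_I|\Psi_1-\Psi_2|+A\le6U$, which is (11).

By (11), $|\mathsf M(\hat\Phi)-\max\Psi_0|\le6U(\Psi_0)$ for every candidate $\Psi_0$. In particular $\mathsf M$ is finite. It is $6$-Lipschitz because each $U(\Psi)$ is $1$-Lipschitz in $\hat\Phi$.

We may assume $\epsilon>0$. Take $\Psi_0=\min(\Phi,\max\Phi-\epsilon)$, for which $J=J(\Psi_0)=\{g_\Phi\le\epsilon\}$. Then

$$U(\Psi_0)\le\tfrac54\epsilon+\sup_{I\supset J}\mathrm{av}_I\big(|\hat\Phi-\Phi|-g_\Phi/4\big).$$

Fix $i\ge0$ and consider the intervals $I\supset J$ with $2^i\le\ell(I)/\ell(J)<2^{i+1}$. They all lie in one nonrandom interval of length at most $2^{i+2}\ell(J)$. So their averages of $|\hat\Phi-\Phi|$ are bounded by a single variable $Z_i$ with $\|Z_i\|_2\le4\epsilon$.

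By convexity, $\ell(g_\Phi\le u\epsilon)\le u\,\ell(J)$ for $u\ge1$. For $i\ge1$ it follows that $g_\Phi>2^{i-1}\epsilon$ on at least half of each such $I$. Using $(x-y)^+\le x^2/(4y)$, we conclude that

$$EU(\Psi_0)\le\tfrac54\epsilon+EZ_0+\sum_{i\ge1}E(Z_i-2^{i-4}\epsilon)^+\le70\epsilon.$$

Since $\max\Psi_0=\max\Phi-\epsilon$, the lemma follows. □

PROOF (of Theorem 2.5). *Lower bounds.* A change of scale by a fixed factor changes the risks only by constants and preserves regularity. On $\mathcal F(\omega)$ we have $E|X|^p\le2^p\sum_j2^{jp}\omega_j$. It is therefore enough to apply the lower bounds already proved, whose constants do not depend on $\omega$, to tail bounds for which this sum is bounded uniformly in $n$.

We take $\omega_j=0$ for $j>J$, with the following choices. In each case $N=J$.

- For $p>2$, let $J=0$. Then $\|a\|_*\ge1$.
- For $p=2$, let $J=\lfloor\frac18\log_2n\rfloor$ and $\omega_j=4^{-j}/J$ for $1\le j\le J$. Then $a_j=J^{-1/2}$ for these $j$, so $\|a\|_1\ge\sqrt J$ and $\|a\|_*\ge c\sqrt{J/\log J}$.
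- For $p<2$, let $J=\lfloor(\log_2n)/(p+2)\rfloor$ and $\omega_j=2^{-pJ}$ for $1\le j\le J$. Then $a_J/\sqrt n\asymp n^{-p/(p+2)}$.

*Upper bounds for $T$.* By Markov's inequality, $\mathcal M_p\subset\mathcal F(\omega)$ with $\omega_j=\min(1,M2^{-jp})$ for $j\ge1$. For this tail bound, $\|a\|_1$ is bounded if $p>2$, and $\|a\|_1/\sqrt n\asymp n^{-p/(p+2)}$ if $p<2$.

For $p=2$, a given pair lies in $\mathcal F(\omega)$ with $\omega_j=\max\{P(|X|>2^j),P(|Y|>2^j)\}$ for $j\ge1$. The index $j_0$ can be taken to depend only on $\alpha$ and $M$. Here $\sum_ja_j^2\le C$ and $N\le\log_4n$, so $\|a\|_1\le C\sqrt{\log n}$.

*Upper bound for $\mathcal R^*(\mathcal M_2)$.* Use the estimator $\hat\tau$ with $R=\sqrt n$ and the constant order $k=1+\lfloor\frac14\log_9\log n\rfloor$. The quantity (9) is $O(1/n)$. The last two terms of (10) are $O((\log n)^{1/4}/\sqrt n)$. By Schwarz's inequality,

$$\int_I\sqrt{v_s}\le\Big(\int(1+|x|)\,v_s(x)\,dx\Big)^{1/2}\Big(\int_I\frac{dx}{1+|x|}\Big)^{1/2}\le C\sqrt{\log n}.$$

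So the first term of (10) is $O\big(\sqrt{\log n/(n\log\log n)}\big)$, and it dominates the others. □

PROOF (of Corollary 2.6). Winsorizing at $\pm\sqrt n$ changes $\mathcal W_1$ by at most $2M/\sqrt n$ on $\mathcal M_2$. The estimator $\hat W(0)$ of the preceding proof therefore attains the stated rate.

For the lower bound, use the tail bound chosen above for $p=2$ and the laws $F_\theta$, now with $G=F_0$. We have

$$\mathcal W_1(F_\theta,F_0)=\kappa n^{-1/2}\sum_j|\theta_j|a_j.$$

Since $\nu_{0,K}$ and $\nu_{1,K}$ have the same mean, the proof of (8) applies with $|\theta_j|$ in place of $\theta_j^+$. Step 3 then gives the bound.

The sliced distance is the average of $\mathcal W_1$ over the one-dimensional projections. In fixed dimension, the maximum over unit vectors $e$ of $(E\langle X,e\rangle^2)^{1/2}$ is at most a constant times its spherical average. Averaging the estimator over directions thus gives the upper bound. For laws on a fixed line the sliced distance is a constant multiple of $\mathcal W_1$, which gives the lower bound. □
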